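# Width Is the Exponent of Propagating Groundings for Self-Join-Free FO

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order (FO) sentence of width $w$ has a grounding of size $O(n^w)$ over $n$ domain elements. Grounders therefore rewrite their input to lower its width. We ask whether any other technique can lower the exponent without weakening the propagation performed by the solver.

We answer this question for relational, equality-free, self-join-free sentences, with arbitrary quantifier alternation, when all predicates are left to the solver. Call a grounding *propagating* if propagation finds a conflict whenever a partial assignment falsifies the sentence. We prove that the smallest propagating grounding has size $n^{w-o(1)}$, where $w$ is the least width of an equivalent sentence with the same predicate signs. The lower bound is unconditional. It allows arbitrary auxiliary atoms, as well as inductive definitions with unfounded-set propagation in the output. We obtain it by determining the exponent of the monotone circuit complexity of all such sentences, even for circuits with two nested fixpoints.

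## 1. Introduction

Many model generators and answer set solvers work in two phases. A grounder translates a theory and a finite domain into a propositional theory. A solver then searches for a model, using propagation to detect dead ends. The size of the propositional theory is often what limits this approach.

That size is governed by the *width* of the input, the largest number of free variables in a subformula. Wittocx, Mariën, and Denecker (2010) discuss the available remedies, including moving quantifiers, sharing subformulas, splitting clauses and enriching the output language. They add another, the automatic insertion of redundant information. All of these give upper bounds, and leave open how small a grounding can be.

**Example 1.** The sentence

$$\forall x\forall y\exists z\ (Out(x,z)\land In(z,y))$$

says that every sender reaches every receiver through some relay. It has $2n^2$ ground atoms, and its usual grounding has size $\Theta(n^3)$. Encoding a circuit for Strassen's matrix multiplication gives a grounding of size $O(n^{2.81})$. But the usual grounding has a useful property: once the solver has ruled out all relays for some pair, unit propagation reports a conflict. Can a grounding of size $n^{2.99}$ have this property?

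We show that it cannot. More generally, for every self-join-free sentence, rewriting to minimum width and sharing subformulas attains the optimal exponent among all groundings with this property (Theorem 2). Redundant constraints, auxiliary atoms and inductive definitions cannot improve it. The theorem concerns groundings built from the domain alone. It does not limit the gains from data known at grounding time.

The proof uses the approximation method for monotone circuits (Razborov, 1985), and has to overcome two obstacles.

The first is quantifier alternation. For an existential property such as containing a clique, one discards the positive inputs whose witness the circuit handles explicitly. A positive input in Example 1 has a witness for each of $n^2$ pairs, and a subcubic circuit can handle all possible witnesses for many pairs. So no input would be left. We instead *mark* the moves of the evaluation game on which the circuit concentrates, and make the marks part of the approximators.

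The second is that unfounded-set propagation reuses the same rules in many rounds, so the marks cannot be paid for round by round. We show that one small set of marks serves all rounds in hindsight, and then choose marks online by entropy regularization.

Section 2 fixes notation, and Section 3 states the main theorem and translates it to circuits. Section 4 reduces self-join-free sentences to quantified graph patterns. Sections 5 and 6 prove the lower bound for patterns. Related work and conclusions follow.

## 2. Preliminaries

### 2.1 First-Order Logic

Formulas are relational, equality-free and in negation normal form, and may contain $\top$ and $\bot$. Structures are finite and nonempty. A formula is *positive* if it contains no negation.

A sentence is *self-join-free* if no variable is quantified twice and any two literals with the same predicate are identical. For such a sentence $\varphi$, let $w(\varphi)$ be the least width of an equivalent sentence in which each predicate occurs only with the sign it has in $\varphi$. That sentence need not be self-join-free. We ignore the trivial case $w(\varphi)=0$.

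A partial assignment to the ground atoms *falsifies* $\varphi$ if $\varphi$ is false under Kleene's three-valued semantics. For self-join-free $\varphi$, this means that $\varphi$ is false in the *favourable completion*, which makes all unassigned instances of its literals true.

### 2.2 Ground Theories and Propagation

A *ground theory* consists of clauses and definitions. A definition is a set of rules $p\leftarrow\ell_1\land\dots\land\ell_k$, read under the well-founded semantics as in FO(ID), or under the stable semantics. The size of a theory is its number of literal occurrences.

*Propagation* closes a set of literals under two sound inferences.

1. Unit propagation is applied to the clauses and to the completions of the definitions, written with one auxiliary atom per rule body.
2. All atoms of an unfounded set are made false. A set $U$ of atoms defined by a definition is *unfounded* if each of its rules with head in $U$ has a body that is false or contains an atom of $U$ positively.

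A *conflict* is a pair of complementary literals or an empty clause.

### 2.3 Brambles and Sunflowers

We use two classical results. A graph of treewidth at least $w-1$ has a *bramble of order $w$* (Seymour & Thomas, 1993). This is a family of nonempty connected vertex sets, any two of which have a connected union, such that every set of fewer than $w$ vertices misses one of them.

Among more than $D!\,(p-1)^D$ sets of size at most $D$, there are $p$ whose pairwise intersections are all equal (Erdős & Rado, 1960).

## 3. Grounding and Monotone Circuits

**Definition 1.** A *grounding* of $\varphi$ over $[n]$ is a ground theory whose models, restricted to the ground atoms of $\varphi$, are the models of $\varphi$ with domain $[n]$. It is *propagating* if propagation yields a conflict from every partial assignment that falsifies $\varphi$.

We do not restrict how a grounding is computed.

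**Theorem 2.** *Let $\varphi$ be self-join-free and $w=w(\varphi)$. Then $\varphi$ has propagating groundings of size $O(n^w)$ that consist of clauses only. For every $\varepsilon>0$ and all sufficiently large $n$, every propagating grounding of $\varphi$ over $[n]$ has size at least $n^{w-\varepsilon}$.*

Repeated predicates are covered in the worst case if the ranges of the variables are part of the input.

**Corollary 3.** *Suppose that no variable is quantified twice in $\varphi$ and no atom occurs with both signs. Obtain $\varphi^*$ by giving distinct atoms distinct predicates. Let each variable range over its own given nonempty subset of $[n]$. For the worst choice of ranges, the smallest propagating grounding has size $n^{w(\varphi^*)\pm o(1)}$.*

Both results follow from a circuit lower bound.

**Definition 4.** A *circuit* has input gates, constants, *ordinary* gates (binary AND and OR) and *registers*. Cycles are allowed. Each register has an ordinary gate as its *source*, and the output is an ordinary gate. The size is the total number of gates, including registers.

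A *$\mu\nu$-circuit* is evaluated in rounds. In the first round the registers hold 0, and afterwards they hold the previous values of their sources. In each round the ordinary gates take the greatest fixpoint of their equations. A *$\nu\mu$-circuit* starts its registers at 1 and uses least fixpoints. We write $g_i$ for the Boolean function computed by gate $g$ in round $i$.

The functions $g_i$ increase with $i$ in the first type and decrease in the second. The output is read when they have stabilized, which takes at most one round more than the number of registers. The two types are dual, and both include the usual monotone circuits.

**Theorem 5.** *Let $\psi$ be positive and self-join-free. Every circuit of either type that decides $\psi$ on structures with domain $[n]$ has size at least $n^{w(\psi)-o(1)}$.*

*Proof of Theorem 2 and Corollary 3.* For the upper bound, take an equivalent sentence of width $w$ with the same signs. Introduce an atom for each instance of each subformula, define it by clauses from its immediate subformulas, and assert the root. Unit propagation derives the falsity of every instance that is false in the favourable completion.

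For the lower bound, obtain $\psi$ from $\neg\varphi$ by renaming its literals as positive atoms, so that $w(\psi)=w$. A structure $I$ for $\psi$ specifies a set of literal instances of $\varphi$ to be made false. If $I\models\psi$, propagation yields a conflict. Otherwise the favourable completion satisfies $\varphi$, and by soundness there is no conflict.

Propagation is computed by a $\mu\nu$-circuit of linear size. There is a register for each literal. For each clause, prefix and suffix conjunctions determine the literals it forces. For each defined atom $p$, a gate $u_p$ states that every rule for $p$ has a false body or a positive body atom $q$ with $u_q$. The greatest fixpoint of these gates is the greatest unfounded set. Theorem 5 now applies.

For the corollary, pairwise disjoint ranges of equal size turn $\varphi$ into $\varphi^*$. The upper bound holds for all ranges because the rewriting in Proposition 13 is valid for many-sorted structures. □

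## 4. Reducing Sentences to Patterns

Fix a positive self-join-free sentence $\psi$ in prenex form, with prefix $Q_1x_1\dots Q_dx_d$. We may assume that no atom repeats a variable. The *scope* of a predicate is the set of variables in its atom. We give $x_j$ its own sort $j$, called existential or universal according to $Q_j$.

### 4.1 Patterns

**Definition 6.** An *$\exists$-pattern* is a formula $\pi=\exists X\bigwedge_{uv\in E}R_{uv}(u,v)$ with free variables $F\subseteq\{x_1,\dots,x_d\}$. Here the $R_{uv}$ are distinct new predicates, and $G=(F\cup X,E)$ is a graph with a loop at every vertex. We require one of the following:

- $X$ is empty and $G$ is complete, in which case $\pi$ is *basic*;
- $X$ is nonempty and connected, and every vertex of $F$ has a neighbour in $X$.

A *$\forall$-pattern* is defined dually. The *rank* of $\pi$ is one plus the treewidth of $G$ with $F$ made a clique. A non-basic pattern is *closed* if $F$ is empty or the last variable of $F$ has the quantifier opposite to that of $X$.

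A formula has *$k$-shape* $\pi$, for an $\exists$-pattern $\pi$, if it is equivalent to a disjunction of formulas $\exists X\bigwedge_l\vartheta_l$, where each $\vartheta_l$ is positive, has width at most $k$, and has a clique of $G$ as its free variables. The definition for $\forall$-patterns is dual.

**Lemma 7.** *A formula of $k$-shape $\pi$ is equivalent to a positive formula of width at most $\max(k,\operatorname{rank}\pi)$.*

*Proof.* Root an optimal tree decomposition at a bag containing $F$. Place each $\vartheta_l$ at a bag containing its free variables, and quantify each variable of $X$ at its highest bag. □

### 4.2 Lattices of Structures

An *$i$-structure* has a domain for each sort $j>i$, and interprets each predicate on the sorts $j>i$ of its scope. One should think of $x_1,\dots,x_i$ as already fixed. An *$i$-formula* is a positive formula in which the only variable of sort $j\le i$ is the free variable $x_j$, and every other variable is bound by the quantifier of its sort. It has a truth value in every $i$-structure.

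Fixing an element $a$ of sort $i$ in an $(i-1)$-structure $A$ gives an $i$-structure $A_a$. Conversely, an $i$-structure $B$ gives an $(i-1)$-structure $\iota B$ with one element of sort $i$.

For $d$-structures, let $A\le B$ mean inclusion. For $(i-1)$-structures, let it mean $\forall a\exists b\ A_a\le B_b$ if $Q_i=\exists$, and $\forall b\exists a\ A_a\le B_b$ if $Q_i=\forall$. The truth of $\psi$ is preserved under $\le$. Deleting universal elements moves a structure up in this order.

The *join* $A\sqcup B$ takes disjoint unions on existential sorts and products on universal sorts. A tuple is in a relation if, for one of the two operands, all its existential entries belong to that operand and its projection is in the relation there. The *meet* $A\sqcap B$ is dual: exchange the two kinds of sort, and exchange true and false.

**Lemma 8.** *Join and meet are least upper and greatest lower bounds. An $(i-1)$-structure $A$ is equivalent to the join of the $\iota A_a$ if $Q_i=\exists$, and to their meet otherwise. The preorder $\le$ has finitely many classes.*

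*Proof.* Read $\le$ as a game in which a challenger and a responder pick elements sort by sort. Inclusion and projection give $A\le A\sqcup B$.

Suppose $A,B\le C$, and run both winning strategies in parallel. Answer a universal challenge by the pair of their answers. Answer an existential challenge by the strategy for its operand, giving the other strategy an arbitrary challenge. An atom that is true in the join because of one operand has the same entries in $C$ as in the play for that operand. Hence $A\sqcup B\le C$.

Meets are dual. The second claim now follows from the definition of $\le$, and the third by induction. □

A *context* is a composition of the maps $\iota$, $\cdot\sqcup C$ and $\cdot\sqcap C$ that takes $i$-structures to $0$-structures. Write $A\preceq B$ if every context that takes $A$ to a model of $\psi$ also takes $B$ to one. Write $A\sim B$ if this holds in both directions.

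The relation $\preceq$ contains $\le$, and $\iota$, $\sqcup$ and $\sqcap$ are monotone for it. So the $i$-structures modulo $\sim$ form a finite lattice $\Lambda_i$. A *cover* is a pair $(B,A)$ with $A\prec B$ and nothing strictly between. A join-irreducible element $J$ covers a unique element $J_*$.

**Lemma 9.** *Let $\theta$ be an $i$-formula of $k$-shape $\pi$ and $C$ an $i$-structure. The properties $A\sqcap C\models\theta$ and $A\sqcup C\models\theta$ of $A$ are expressed by $i$-formulas of $k$-shape $\pi$.*

*Proof.* Split each quantifier over a product or a disjoint union into finitely many cases, according to the element of $C$ involved, if any. This gives a disjunction for $\exists$ and a conjunction for $\forall$. Each atom either stays or becomes a constant. □

### 4.3 Simulations

**Definition 10.** Let $\pi$ be a formula with free variables among $x_1,\dots,x_i$. A *family* gives, for each $n$, each structure $I$ for $\pi$ on $[n]$ and each $t\in[n]^i$, an $i$-structure $\Sigma(I,t)$. Its domains depend only on $n$ and have size $O(n)$. Each ground atom is a monotone function of $O(1)$ atoms of $I$. This function depends only on the coordinates of $t$ in the scope of the predicate.

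A pair $(B,A)$ *simulates* $\pi$ if some family satisfies $\Sigma(I,t)\succeq B$ when $I\models\pi(t)$, and $\Sigma(I,t)\preceq A$ otherwise.

**Lemma 11.**

1. *If $(B,A)$ simulates $\pi$, then so do $(B\sqcup C,A\sqcup C)$ and $(B\sqcap C,A\sqcap C)$, and $(\iota B,\iota A)$ simulates $Q_ix_i\,\pi$.*
2. *Suppose $(B_l,A_l)$ simulates $\pi_l$ for $l=1,\dots,p$. Then some family is $\succeq\bigsqcup_l B_l$ when all $\pi_l$ hold, and is $\preceq A_l\sqcup\bigsqcup_{l'\ne l}B_{l'}$ when $\pi_l$ fails.*
3. *A pair that simulates a non-basic $\forall$-pattern with free variables $F\neq\emptyset$ also simulates the basic $\exists$-pattern on $F$.*

*The dual statements hold as well.*

*Proof.* (1) For the first two claims, apply the operation to the family. For the third, use $[n]$ as the domain of sort $i$, with $\Sigma(I,t)$ at the element $t_i$. This is well defined by the condition on scopes. Now apply Lemma 8.

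(2) Let $\Sigma_l$ be the given families. Call the universal elements of $\Sigma_l\sqcap B_l$ that come from $B_l$ *fixed*. In $\bigsqcup_l(\Sigma_l\sqcap B_l)$, keep only the universal elements with at most one coordinate that is not fixed. The domains now have size $O(n)$. Since deletion moves up, the lower estimate holds.

For the upper estimate, delete further so that only coordinate $l$ may be unfixed. Then use that $\Sigma_{l'}\sqcap B_{l'}$, restricted to its fixed universal elements, is $\le B_{l'}$.

(3) Instantiate the $\forall$-pattern over a domain larger by a constant factor. Let the variables of $X$ range over pairs $(uv,a)$, with $uv$ an edge of the basic pattern and $a\in[n]$. Make loops and edges inside $F$ false, and interpret the other edges inside $X$ by inequality. Since $X$ is connected, only constant tuples matter.

Let an edge between $y\in F$ and $X$ hold at $(t_y,(uv,a))$ if $y=u$ and $t_y\ne a$, or if $y=v$ and $R_{uv}(a,t_y)$. The pattern then says that $t_u\ne a\lor R_{uv}(a,t_v)$ for all $uv$ and $a$. □

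### 4.4 Decomposing a Sentence

**Lemma 12.** *One can assign to every cover $c=(B,A)$ of every $\Lambda_i$ an $i$-formula $\theta_c$ and a pattern $\pi_c$ such that:*

1. *$\theta_c$ is preserved under $\preceq$, true in $B$ and false in $A$;*
2. *$c$ simulates $\pi_c$;*
3. *a basic $\pi_c$ with free variables has the kind ($\exists$ or $\forall$) of its last variable;*
4. *$\theta_c$ has $k$-shape $\pi_c$.*

*For $i=d$ the formulas $\theta_c$ are atoms. The number $k$ is the maximum of their arities and of the ranks of the closed $\pi_c$.*

*Proof.* We use downward induction on $i$. A cover of $\Lambda_d$ has representatives with $B=A\cup\{R\}$ for a predicate $R$. Let $\theta_c$ be its atom. If $U\preceq U'$ with $R\in U\setminus U'$, then meeting with $\{R\}$ and joining with $A$ would give $B\preceq A$. So (1) holds. Let $\pi_c$ be the appropriate basic pattern on the scope of $R$. To simulate it, take $A$ and give $R$ the value of $\pi_c$.

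Now let $c=(B,A)$ be a cover of $\Lambda_{i-1}$. By duality assume $Q_i=\exists$. Choose $J$ minimal with $J\preceq B$ and $J\not\preceq A$. Then $J$ is join-irreducible, $J_*\preceq A$ and $J\sqcup A\sim B$. It suffices to find a formula defining the property "$\succeq J$" and a matching pattern simulated by $(J,J_*)$.

By Lemma 8, $J\sim\iota P$ for some $P\in\Lambda_i$. Choose $P$ minimal. It is not the least element, since $J$ is not. We claim that

$$C\succeq J\quad\text{iff}\quad C_a\succeq P\text{ for some }a.\tag{1}$$

One direction follows from $\iota C_a\le C$. For the other, suppose $C\succeq J$. Then $J\sim C\sqcap\iota P\sim\bigsqcup_a\iota(C_a\sqcap P)$. Irreducibility of $J$ and minimality of $P$ give $C_a\sqcap P\sim P$ for some $a$.

Write $P\sim P_1\sqcup\dots\sqcup P_p$ with join-irreducible $P_l$, such that replacing any $P_l$ by $(P_l)_*$ lowers the join. Any representation that is minimal in the multiset order has this property. Let $\theta_l$ and $\pi_l$ belong to the cover $(P_l,(P_l)_*)$. Then $C\sqcap P_l\models\theta_l$ iff $C\succeq P_l$. By Lemma 9, "$\succeq P_l$" is defined by a formula $\theta'_l$ of $k$-shape $\pi_l$. By equation (1), we can take $\theta_c=\exists x_i\bigwedge_l\theta'_l$.

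*Case 1: $x_i$ is not free in some $\pi_l$.* Then $\theta'_l$ can be written without the predicates that have $x_i$ in their scope. So we may represent $P_l$ by a structure in which these predicates are empty.

Suppose $p>1$, and let $P'$ be the join of the other $P_{l'}$. Fixing the element of $\iota P'$ in $\iota P_l\sqcup\iota P'$ gives $P_l\sqcup P'$. As $P_l,P'\prec P$, this yields $J\preceq\iota P_l\sqcup\iota P'\preceq J_*$, a contradiction. Hence $p=1$, the quantifier $\exists x_i$ is vacuous, and we take $\pi_c=\pi_1$. Lemma 11(1) gives the simulation.

*Case 2: $x_i$ is free in every $\pi_l$.* If $\pi_l$ is a $\forall$-pattern, then it is non-basic by (3), and hence closed. By Lemma 7, we can write $\theta'_l$ with width at most $k$. Replace $\pi_l$ by the basic $\exists$-pattern on its free variables. This retains the shape, and by Lemma 11(3) it retains the simulation.

All $\pi_l$ are now $\exists$-patterns. With bound variables renamed apart, $\pi_c=\exists x_i\bigwedge_l\pi_l$ is an $\exists$-pattern, and it is a $k$-shape of $\theta_c$. Lemma 11(2) gives a family that is $\succeq P$ when all $\pi_l$ hold and $\prec P$ otherwise. Let $x_i$ range over $[n]$ as in Lemma 11(1). Since $\iota P'\preceq J_*$ for all $P'\prec P$, the resulting family shows that $(J,J_*)$ simulates $\pi_c$. □

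**Proposition 13.** *On many-sorted structures, $\psi$ is equivalent to a positive sentence of width at most $k$. Moreover, either $\psi$ depends on a predicate of arity $k$, or there is a closed pattern $\pi$ of rank $k$ with the following property. Circuits for $\psi$ on $[n]$ yield circuits for $Q_1x_1\dots Q_dx_d\,\pi$ on a domain of size $\Omega(n)$, larger by at most a constant factor.*

*Proof.* The models of $\psi$ form an up-set of $\Lambda_0$. So $\psi$ is a positive combination of properties "$\succeq J$" with $J$ join-irreducible. Each of these has a $k$-shape without free variables, by Lemmas 9 and 12. That pattern is closed or empty, so Lemma 7 gives the first claim.

Every cover $c=(B,A)$ has a context that takes $B$ to a model of $\psi$ and $A$ to a non-model. For $i=d$, the two results differ only in the predicate of $\theta_c$, so $\psi$ depends on that predicate. In general, Lemma 11(1) applied along the context gives a family that satisfies $\psi$ iff $I\models Q_1x_1\dots Q_dx_d\,\pi_c$. Duplicate elements to give all sorts the same size, and substitute this family for the inputs of the circuit. □

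All steps are effective, because representatives of the finitely many $\le$-classes can be generated by Lemma 8. It remains to prove the following.

**Theorem 14.** *Let $G=(V,E)$ be a loopless graph with $V=F\cup X$, where $F$ is independent, $X$ is nonempty and connected, and every vertex of $F$ has a neighbour in $X$. Let*

$$\chi=\overline Q F\ \exists X\bigwedge_{uv\in E}R_{uv}(u,v),$$

*where the prefix $\overline QF$ is empty or ends in a universal quantifier. Suppose that $G$ with $F$ made a clique has treewidth $w-1\ge1$. Then circuits of either type for $\chi$ on $[n]$ have size at least $n^{w-o(1)}$.*

*Proof of Theorem 5.* If $\psi$ depends on a predicate of arity $k$, then for large $n$ it depends on all $n^k$ of its atoms, since the sorts can be permuted independently.

Otherwise take $\pi$ from Proposition 13, dualizing if it is a $\forall$-pattern. If $k=1$, it depends on $n$ inputs. If $k\ge2$, make its loops and its edges inside $F$ true, and apply Theorem 14. In all cases we get the bound $n^{k-o(1)}$, and $k\ge w(\psi)$. □

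A positive sentence of width $k'$ has circuits of size $O(n^{k'})$. So in fact $k=w(\psi)$, and the rewriting in Proposition 13 is optimal.

## 5. Approximation under Quantifier Alternation

Suppose that $0<\varepsilon<1$, that $n$ is large, and that a circuit of size at most $n^{w-\varepsilon}$ decides $\chi$. Constants may depend on $\chi$ and $\varepsilon$, and *few* means $(\log n)^{O(1)}$. Put

$$\eta=n^{-\varepsilon/(2w)},\qquad\lambda=\eta^{1/(3w)},\qquad m=\lfloor\lambda^{-1/(2|V|)}\rfloor,\qquad r=\lceil\log^2n\rceil.$$

Fix a constant $L$ with $m^{-L}\le n^{-4w}$. Two further constants $D$ and $M$ are chosen below, in that order.

Fix a bramble of order $w$ in $G$ with $F$ made a clique. Contracting $X$ shows that $w>|F|$. Let $f^*$ be the last variable of $F$, if there is one.

### 5.1 Marks

An *element* is a pair in $V\times[n]$. Its first component is its *sort*. An *assignment* is a set of elements of distinct sorts. It is *wide* if it has exactly $w$ elements.

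For each $Z\subseteq V$ of size $w$, split $Z$, in prefix order, into maximal runs of equally quantified variables. The last run is existential and contains $Z\cap X\neq\emptyset$. A *mark* is a triple $(Z,s,\mu)$, where $s$ assigns the first $j\ge0$ runs of $Z$ and $\mu$ assigns the next run. Its *position* is $(Z,s)$. Both are called existential or universal according to the run of $\mu$. Note that $s$ contains only $F$-elements.

The mark $(Z,s,\mu)$ *catches* the wide assignments on $Z$ that contain $s\cup\mu$. It also catches the marks $(Z,s',\mu')$ with $s\cup\mu\subseteq s'\cup\mu'$. A *marking* is a set of marks, and catches whatever its members catch. It is *$\gamma$-sparse* if it contains at most a fraction $\gamma$ of the marks at each position.

**Lemma 15.** *Let $0<\gamma<1$, and let $W_1\subseteq W_2\subseteq\cdots$ be sets of fewer than $\gamma^wn^w$ wide assignments. There is an increasing sequence of $\gamma$-sparse markings, the $t$-th depending only on $W_1,\dots,W_t$, such that the $t$-th catches every member of $W_t$ and every mark all of whose wide assignments lie in $W_t$.*

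*Proof.* Suppose $Z$ has $b$ runs. Call an assignment to the first $j$ runs *heavy* at time $t$ if at least a fraction $\gamma^{b-j}$ of its extensions to $Z$ lie in $W_t$. At time $t$, add all marks for which $s\cup\mu$ is heavy and $s$ is not.

The empty assignment is never heavy, so every heavy assignment contains the $s\cup\mu$ of such a mark. Heaviness persists. At the last time when $s$ is not heavy, less than a fraction $\gamma$ of the assignments $s\cup\mu$ are heavy. This gives sparseness. □

### 5.2 Two Random Structures

We describe a random model of $\chi$, belonging to Alice, and a random non-model, belonging to Bob. All choices are uniform and independent.

**Alice.** An *address* gives a value in $[m]$ to each universal variable. Each universal element gets a *hash* in $[m]$. For each existential variable $v$ and address $a$, Alice has a *pointer* $p_v(a)$ of sort $v$. It is chosen once for each value of the coordinates of $a$ that precede $v$. An element of sort $v$ *fits* $a$ if it is universal with hash $a_v$, or if it equals $p_v(a)$.

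**Bob.** An *address* gives a value in $[M]$ to each existential variable of $F$. For each universal variable $v$, Bob has pointers $q_v(a)$ of sort $v$, again depending only on the preceding coordinates. Each existential $F$-element gets a *label* in $[M]$. An $F$-element of sort $v$ *fits* $a$ if it is existential with label $a_v$, or if it equals $q_v(a)$.

Fix a vertex $x^\circ\in X$. The label of an element of sort $v\in X$ consists of an address and a bit for each edge at $v$. The bits have odd sum if $v=x^\circ$, and even sum otherwise. A *defect* of $z\in\{0,1\}^E$ is a vertex of $X$ at which $z$ has the wrong parity. We say that $z$ *agrees* with an assignment if it matches the bits of its $X$-elements and vanishes on the edges at its $F$-sorts.

For either player, a set of elements *fits* if they all fit one address. Separately chosen pointers are distinct with probability $1-o(1)$. We discard the other outcomes, and omit them from all events below.

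An existential mark *suits* Alice if $s\cup\mu$ fits for her, and suits Bob if $s$ fits for him. A universal mark suits Alice if $s$ fits for her, and suits Bob if $s\cup\mu$ fits for him. If one mark catches another, then it suits every player whom the other suits.

We use the following *facts*, each with one meaning for Alice and one for Bob.

- $\mathrm{Al}(\tau)$, for an assignment $\tau$ containing an $X$-element. For Alice, $\tau$ fits. For Bob, three conditions hold:
  - (a) the $X$-elements of $\tau$ carry the same address $a$;
  - (b) if $\tau$ contains a pointer of sort $f^*$, that pointer fits $a$;
  - (c) if all $F$-elements of $\tau$ fit $a$, then some $z$ agreeing with $\tau$ has all its defects in one bramble set that misses the sorts of $\tau$.
- $\mathrm{Eq}(e,e')$, for distinct elements of sort $f^*$. For Alice, they have the same hash. For Bob, they are not both pointers.
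- $\mathrm{Mk}(Z,s)$, interpreted by a marking $H$. For Alice, some mark of $H$ at this position suits her. For Bob, none suits him.
- $\mathrm{Mk}'(Z,s)$, interpreted in the same way by a second marking $H'$.

All markings will be $\lambda$-sparse. Enlarging a marking makes more facts true for Alice and fewer for Bob. The *support* of a set $T$ of facts is the set of elements it mentions. Its restriction $T|K$ consists of the facts that mention only elements of $K$.

In each player's structure, $R_{uv}(e,e')$ holds iff $\mathrm{Al}(\{e,e'\})$ is true.

**Lemma 16.** *Alice's structure satisfies $\chi$ and Bob's does not.*

*Proof.* Alice wins the evaluation game by playing her pointers. When Bob plays his, all chosen $F$-elements fit one address. Suppose some $X$-elements then satisfy all edges. By (a) and (b) they carry this address. By (c) their bits agree inside $X$ and vanish on the edges to $F$. So the sum of all their bits is even, whereas the labels make it odd. □

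**Lemma 17.** *Every fact, other than one at a universal position $(Z,\emptyset)$, is true for Alice with probability at most $1/m$. If $D$ is large enough, a set of facts whose support has size in $(D,3D]$ is true for her with probability $O(n^{-4w})$.*

*Proof.* An existential element in a true fact is a pointer, which has probability at most $m^{|V|}/n\le1/m$. An Eq fact has probability $1/m$. A fact at an existential position has probability at most $m^{|V|}\lambda\le1/m$. This proves the first claim.

For the second, $L$ given elements are all pointers with probability at most $m^{-L}$. So assume that the support has fewer than $L$ existential elements. With probability $1-O(m^{-L})$, fewer than $L$ of its universal elements repeat the hash of an earlier one. Then more than $D-2L$ hash values occur.

Suppose all the facts are true. Fewer than $L$ of these values occur in Eq facts. Fewer than $L|V|$ occur in Al facts or at universal positions, since each such value is a coordinate of the address of a pointer in the support. The rest occur at existential positions.

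For large $D$, there are therefore $L$ facts at existential positions with the same $Z$, the same sorts in $s$, and distinct hash vectors. Given the hashes, each of them requires some tuple of pointers for the next run to be marked. These events involve disjoint sets of pointers, and each has probability at most $1/m$. A union bound over the constantly many choices of $L$ facts finishes the proof. □

### 5.3 Terms and Sunflowers

**Definition 18.** A *term* is a set of facts whose support has at most $D$ elements. It is true if all its facts are. A term $T$ is *admissible for $H$* if the following hold.

1. Its $X$-elements are partitioned into *classes* $c$, each with a set $F(c)$ of $F$-elements, such that:
   - $c\cup F(c)$ has at most one element of each existential sort;
   - the Al facts of $T$ are exactly those for assignments inside some $c\cup F(c)$;
   - $T$ contains all Eq facts on each $F(c)$.
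2. Every wide $\tau$ with $\mathrm{Al}(\tau)\in T$ is caught by a mark $(Z,s,\mu)\in H$ with $\mathrm{Mk}(Z,s)\in T$.

Admissibility for $H'$ is defined with $\mathrm{Mk}'$.

Admissibility is preserved by restriction and by enlarging the marking.

Call Bob's pointers *good* for a marking if the following holds for each universal position $(Z,s)$ and each existential sort $v$ of $s$. There are fewer than $L$ values $j$ such that, for some address with $a_v=j$, his pointers for the next run form a mark of the marking at $(Z,s)$. Different values $j$ involve disjoint sets of pointers. So the pointers fail to be good with probability $O(n^w\lambda^L)=O(n^{-3w})$.

**Lemma 19.** *Let $M$ be large enough, let $T$ be admissible for $H$ or for $H'$, and let $K$ be a subset of its support. Fix pointers for Bob that are good for both markings, and labels on $K$ that make $T|K$ true. If no element of the support outside $K$ is a pointer, then $T$ is true with probability bounded below by a positive constant.*

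*Proof.* Call the elements of the support outside $K$ *new*. They have constantly many labellings, so it suffices to find one that works.

*Addresses.* If a class $c$ meets $K$, give it the common address of its elements in $K$. Otherwise, if $F(c)$ contains a pointer of sort $f^*$, use the address of that pointer. There is at most one, by the Eq facts in $T|K$. In the remaining case use any address. Conditions (a) and (b) and all Eq facts now hold.

*New $F$-elements.* Give all new existential $F$-elements the same label $j$. Choose $j$ different from every coordinate of a class address, and from every coordinate on which a pointer in the support depends. Avoid also the values counted in the definition of goodness, for each universal position in $T$. Only constantly many values are excluded, independently of $M$.

No new $F$-element fits a class address. Consider a fact at a position $(Z,s)$ where $s$ contains a new element.

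- If $s$ contains a new universal element, then $s$ does not fit.
- Otherwise, if the position is existential, then $s$ ends in a universal run. Its elements would have to be pointers depending on the value $j$, so again $s$ does not fit.
- Otherwise the position is universal, and by the choice of $j$ no mark of the marking at this position suits Bob.

So all these facts are true.

*Bits.* Let $c$ be a class with address $a$. Let $\tau$ consist of $c$ and the elements of $F(c)$ that fit $a$. This is an assignment, since only one element of each universal sort fits $a$. Its $F$-elements lie in $K$.

We have $|\tau|<w$. Otherwise a wide subset of $\tau$ would be caught by a mark as in Definition 18(2). This mark would suit Bob, contradicting the truth of $T|K$. So some bramble set $B$ misses the sorts of $\tau$. We find $z$ that agrees with $\tau\cap K$ and has all its defects in $B$.

If $c$ misses $K$, take the indicator vector of a path from $x^\circ$ to $B$ that stays in $X$, except possibly for its last vertex.

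If $c$ meets $K$, then $\mathrm{Al}(\tau\cap K)$ provides a vector $z$ with defects in a bramble set $B_0$. From each defect, follow a path in $B_0\cup B$ until it first reaches $B$ or $F$, and flip $z$ along it. This moves the defect into $B$ or removes it. Agreement is preserved, because $B_0\cup B$ misses the sorts of $\tau\cap K$.

Label the new elements of $c$ by $z$. These labels have the correct parity, and (c) holds for all subsets of $\tau$. For the other Al facts of the class, (c) is vacuous. □

Terms form a *sunflower* with *kernel* $K$ and *core* $T_0$ if their supports intersect pairwise in $K$ and they all restrict to $T_0$ on $K$. There are constantly many terms on each support. So there is $N=O(r^D)$ such that any set of more than $N$ terms contains a sunflower of $r+2$ terms.

**Corollary 20.** *Consider a sunflower of $r$ admissible terms, possibly interpreted by different markings. The probability that Bob's pointers are good for these markings, at least $r/2$ of the restrictions to the kernel are true, and none of the terms is true, is $e^{-\Omega(r)}$.*

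*Proof.* Condition on the pointers and on the labels of the kernel. Only constantly many terms contain a pointer outside the kernel. The others have independent labels, so Lemma 19 applies to them independently. □

We will declare outcomes of small probability *exceptional*. Outside the exceptions, a term is *sound* for a Boolean function $f$ if its truth for Bob implies that $f$ accepts his structure. A list of terms *represents* $f$ if all are sound for $f$, and one of them is true for Alice whenever $f$ accepts her structure. By Corollary 20, we may treat the core of a sunflower of $r$ sound admissible terms as sound. Doing so polynomially often adds negligible exceptions.

To *insert* a term $T$ in a list, do nothing if $T$ contains a listed term. Otherwise, consider the cores of sunflowers of $r$ listed terms. If $T$ contains such a core, append a minimal one contained in $T$. If it does not, append $T$.

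**Lemma 21.** *A list built by insertions has at most $N$ terms.*

*Proof.* The listed terms are distinct. Suppose $r+2$ of them form a sunflower with core $T_0$. When either of the last two was appended, $T_0$ was already an available core contained in it. By minimality both equal $T_0$, a contradiction. □

### 5.4 Approximating the Inner Fixpoint

Let $\Delta$ bound the number of facts in a term, and put $N'=(N+1)^{\Delta+1}$. We will construct, for each round $i$, a $\lambda$-sparse marking $H_i$, a set of exceptions, and lists $\mathcal L_{g,i}$ without $\mathrm{Mk}'$ facts for the registers $g$. They satisfy the following invariant.

- (I1) $\mathcal L_{g,i}$ represents $g_i$ under $H_i$, outside the exceptions of round $i$.
- (I2) For each register, few distinct terms occur in all its lists together.
- (I3) In a $\mu\nu$-circuit, $\mathcal L_{g,i}\subseteq\mathcal L_{g,i+1}$. In a $\nu\mu$-circuit, each term of $\mathcal L_{g,i+1}$ contains a term of $\mathcal L_{g,i}$.

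An $\eta$-sparse marking $H'$ *serves round $i$* if, for every ordinary gate $g$, the function $g_i$ is represented under $(H_i,H')$ by at most $N'$ terms admissible for $H'$. Here we allow the exceptions of round $i$, and further exceptions of probability at most $n^{-2w}$.

**Proposition 22.** *If the invariant holds for rounds $1,\dots,t$, then a single marking serves all these rounds.*

*Proof.* We maintain a growing set of *recorded* wide assignments, and the marking $H'$ obtained from it by Lemma 15 with $\gamma=\eta$.

To *expand* a union $U$ of at most three terms, return nothing if its support has more than $D$ elements. Otherwise record all wide assignments in its support and update $H'$. Then return all terms with that support that contain $U$ and are admissible for $H'$.

In the second case, if $U$ is true for Alice, then so is a returned term. Indeed, add to $U$ all Al, Eq and $\mathrm{Mk}'$ facts on its support that are currently true for her, and take the classes given by her addresses.

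We run phases $i=t,t-1,\dots,1$. In phase $i$, register $g$ has the list $\mathcal L_{g,i}$. An input gate has the single term consisting of its Al fact. The constant 1 has the list $\{\emptyset\}$, and 0 has the empty list. The lists of ordinary gates carry over between phases. A *premise* of an OR gate is a term of one of its children. A premise of an AND gate is a union of one term from each child.

*Least fixpoints.* Start with empty lists. In each phase, repeatedly expand all premises of every gate and insert the results in its list, until the lists and $H'$ are stable.

Consider the end of phase $i$. Every register term used so far contains a term of round $i$, by (I3). By induction on insertions, every listed term is sound for the value of its gate in round $i$. For Alice, a gate with a true premise has a true term. So the gates with true terms form a pre-fixpoint, and include the least fixpoint of round $i$.

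*Greatest fixpoints.* Start with the list $\{\emptyset\}$ at each ordinary gate. To *examine* a term $T$, expand $T\cup U$ for each premise $U$ of its gate. In the resulting set, replace sunflowers of $r$ terms by their cores until at most $N$ terms remain. They all contain $T$. If $T$ is not among them, replace $T$ by them. A phase ends when all terms have been examined in a pass without replacements.

The terms ever listed at a gate form a tree of degree at most $N$ and depth at most $\Delta$. So there are at most $N'$ of them.

For Alice, every gate that is true in round $i$ has a true term throughout phases $t,\dots,i$. For registers this follows from (I1) and (I3), and for ordinary gates by induction on replacements. For Bob, the last pass of phase $i$ shows that a gate with a true term has a true premise. So the gates with true terms form a post-fixpoint, and are true in round $i$.

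*Accounting.* In both cases few distinct unions are expanded at each gate, by (I2) and the bounds on the lists. Hence at most $n^{w-\varepsilon}(\log n)^{O(1)}<\eta^wn^w$ assignments are recorded, as Lemma 15 requires.

The procedure does not depend on the random outcomes. Interpret $\mathrm{Mk}$ by $H_i$ and $\mathrm{Mk}'$ by the final $H'$. Enlarging $H'$ to its final value preserves admissibility and truth for Alice. The arguments above fail only if a discarded union is true for Alice, Bob's pointers are not good, or one of polynomially many sunflower steps fails. By Lemma 17 and Corollary 20, this has probability at most $n^{-2w}$. □

## 6. Inductive Definitions and Nested Fixpoints

Unit propagation alone is a single least fixpoint, and needs just one application of Proposition 22. Unfounded-set propagation also needs the rounds. We cannot let $H_{i+1}$ absorb an arbitrary marking that serves round $i$, since after many rounds it would no longer be sparse. Instead we maintain a distribution over such markings and retain only its popular marks.

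We start with $H_1=\emptyset$. The first register lists are empty for a $\mu\nu$-circuit, and equal to $\{\emptyset\}$ for a $\nu\mu$-circuit. Assume that the invariant holds up to round $t$.

### 6.1 Choosing the Next Marking

Give each mark $j=(Z,s,\mu)$ the weight $\omega_j=n^{-|s\cup\mu|}$. The total weight is $O(1)$, and an $\eta$-sparse marking has weight $O(\eta)$.

Let $\mathcal Y_t$ consist of the vectors in the unit cube that dominate a convex combination of indicator vectors of markings serving all rounds $1,\dots,t$. These sets are compact, convex, upward closed in the cube, and decreasing in $t$. They are nonempty by Proposition 22. Let $y^0$ have all coordinates equal to $\eta$, and let $y^t\in\mathcal Y_t$ minimize

$$\sum_j\omega_j\bigl(y_j\ln(y_j/y^{t-1}_j)-y_j\bigr).$$

This is the regularization method for online covering (Buchbinder, Chen, & Naor, 2014).

**Lemma 23.** *We have $y^t\ge y^{t-1}$ and $\sum_j\omega_jy^t_j=O(\eta\log n)$, uniformly in $t$.*

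*Proof.* The $j$-th summand is strictly decreasing below $y_j^{t-1}$. So upward closure gives the first claim.

Let $z$ be the indicator vector of a marking serving rounds $1,\dots,t$. It lies in $\mathcal Y_i$ for all $i\le t$. The inequality $a-b\le a\ln(a/b)$ and first-order optimality give

$$\sum_j\omega_j(y^i_j-y^{i-1}_j)\le\sum_j\omega_jy^i_j\ln\frac{y^i_j}{y^{i-1}_j}\le\sum_j\omega_jz_j\ln\frac{y^i_j}{y^{i-1}_j}.$$

Summed over $i$, the right side telescopes to at most $\ln(1/\eta)\sum_j\omega_jz_j$. □

Call a mark *popular* if $y^t_j\ge\sqrt\eta$. Popular marks stay popular. They catch $O(\sqrt\eta\,n^w\log n)<\lambda^wn^w$ wide assignments. Apply Lemma 15 to these sets of assignments, with $\gamma=\lambda$. We obtain a $\lambda$-sparse marking $H_{t+1}\supseteq H_t$ that catches every popular mark.

### 6.2 Removing the Temporary Marks

**Lemma 24.** *For every ordinary gate $g$, the function $g_t$ is represented under $H_{t+1}$ by a list $\mathcal N_g$ of few terms. They are admissible for $H_{t+1}$ and have no $\mathrm{Mk}'$ facts. The new exceptions have total probability $n^{-2w}(\log n)^{O(1)}$.*

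*Proof.* There is a distribution over markings serving round $t$ whose marginals are at most $y^t$. Draw $\rho=rN$ samples independently. We want three properties.

1. Each unpopular mark lies in fewer than $L$ samples.
2. At each existential position, fewer than $L$ samples contain an unpopular mark that suits Alice.
3. At each universal position, fewer than $L$ samples contain an unpopular mark that suits Bob.

In (2) and (3), at most $m^{|V|}$ marks at the position suit the player. Since $\rho\,m^{|V|}\sqrt\eta\le1/m$, each property fails with probability $O(n^wm^{-L})=O(n^{-3w})$. Fix samples for which (1) holds, and for which (2) and (3) fail only on outcomes of probability $O(n^{-3w})$.

Make these outcomes exceptional. Add the exceptions that come with each sample, and the outcomes in which Bob's pointers are not good for a sample or for $H_{t+1}$.

Consider a non-exceptional outcome of Alice on which $g_t$ is true. Each sample supplies a true term. Among these, $r$ are equal or $r$ form a sunflower, so in either case we have a sunflower of $r$ terms. Let $K$ be its kernel and $T_0$ its core. Let $T$ consist of the Al and Eq facts of $T_0$, and of all Mk facts on $K$ that are true for Alice under $H_{t+1}$.

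Let $\mathcal N_g$ consist of all terms $T$ so obtained. There are few, since they use at most $\rho N'D$ elements altogether. For each $T$, fix one outcome and one sunflower that produced it.

*Admissibility.* A wide $\tau$ with $\mathrm{Al}(\tau)\in T$ is caught in each of the $r$ samples. At most $w$ marks catch $\tau$, so one of them is popular by (1). Hence a mark of $H_{t+1}$ catches $\tau$. It suits Alice, so its Mk fact is in $T$.

*Soundness.* Let $T$ be true for Bob. Then no popular mark $(Z,s,\mu)$ with $s\subseteq K$ suits both players. Otherwise the mark of $H_{t+1}$ that catches it would suit both, giving a fact of $T$ that is false for Bob.

All facts of $T_0$ other than $\mathrm{Mk}'$ facts lie in $T$, and hold for Bob under $H_t$. Consider $\mathrm{Mk}'(Z,s)\in T_0$. It is true for Alice under all $r$ samples.

- If the position is existential, then by (2) some popular mark there suits Alice. It does not suit Bob, so $s$ does not fit for him. The fact is true for him under every sample.
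- If the position is universal, every mark there suits Alice. So no popular one suits Bob. By (3), the fact is false for him under fewer than $L$ samples.

Thus $T_0$ is true for Bob under at least $r-\Delta L\ge r/2$ of the samples. By Corollary 20, outside negligible exceptions one of the $r$ terms is true. Hence so is $g_t$. □

### 6.3 Completing the Proof

*Proof of Theorem 14.* We first restore the invariant. Let $g$ be a register with source $h$, so that $g_{t+1}=h_t$.

In a $\mu\nu$-circuit, obtain $\mathcal L_{g,t+1}$ by inserting the terms of $\mathcal N_h$ in $\mathcal L_{g,t}$. The old terms remain sound, because $g_t\le g_{t+1}$ and $H_t\subseteq H_{t+1}$. All terms are admissible for $H_{t+1}$. So Corollary 20 and Lemma 21 give the invariant.

In a $\nu\mu$-circuit, keep each $T\in\mathcal L_{g,t}$ that is sound for $g_{t+1}$ under $H_{t+1}$. Replace every other $T$ by the unions $T\cup T'$, with $T'\in\mathcal N_h$, whose support has at most $D$ elements. Make the outcomes in which a larger union is true for Alice exceptional. Since $g_{t+1}\le g_t$, the new list represents $g_{t+1}$. The unions are sound, so they properly contain $T$. The terms of $g$ over all rounds therefore form a tree of depth at most $\Delta$ in which each node has few children. This gives (I2).

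There are at most $n^w$ rounds, and each adds exceptions of probability $n^{-2w}(\log n)^{O(1)}$. So the list $\mathcal N_g$ of the output gate in the last round represents $\chi$, outside exceptions of probability $o(1)$.

Alice's structure satisfies $\chi$, so with probability $1-o(1)$ some term of this list is true for her. The list has few terms. By Lemma 17, it must contain a term consisting only of facts at universal positions $(Z,\emptyset)$. By sparseness, this term is true for Bob with probability $1-O(\lambda)$. Soundness now implies that some structure of Bob satisfies $\chi$, contradicting Lemma 16. □

## 7. Related Work

**Grounding.** Wittocx et al. (2010) derive bounds symbolically and use them to shrink groundings. They also observe that moving quantifiers, combined with sharing, has the effect of clause splitting. Vaezipoor, Mitchell, and Mariën (2011) compute related bounds by lifted unit propagation. Bichler, Morak, and Woltran (2016) split rules along tree decompositions. The upper bound in Theorem 2 uses these standard ideas of splitting and sharing. The connection between unit propagation and monotone circuits is due to Bessiere, Katsirelos, Narodytska, and Walsh (2009). We keep the cycles in the circuit, since unrolling them would lose the exponent.

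**Width.** Chen (2014) decomposes FO formulas into alternating layers and classifies the parameterized complexity of graph-like classes. Our patterns follow that decomposition. Chen and Mengel (2024) minimize width under a fixed set of rewriting rules. Chen, Mogavero, and Thompson (2026) show that rewriting attains the least width for self-join-free quantified conjunctive queries. Section 4 treats both connectives, and provides the monotone reductions with linear domains that our lower bound needs.

**Circuit lower bounds.** Approximation by sunflowers is due to Razborov (1985). Alon and Boppana (1987) obtained the optimal exponent for cliques of fixed size. Bob's labels are the parity constraints of Tseitin (1968), and Cavalar, Göös, Riazanov, Sofronova, and Sokolov (2025) also combine parity-based negative instances with sunflowers.

Treewidth determines the exponent for monotone *arithmetic* circuits for graph patterns (Komarath, Pandey, & Rahul, 2022). Related bounds hold for semiring circuits (Fan, Koutris, & Zhao, 2024), and for factorized representations, where Schoell and Vinall-Smeeth (2027) use pursuit-evasion games. These results concern queries without universal quantifiers. The cubic monotone bound for Boolean matrix multiplication (Paterson, 1975) concerns all $n^2$ outputs, and so does not settle Example 1. We know of no earlier result that determines the monotone exponent under arbitrary quantifier alternation.

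Unrestricted algorithms behave differently. Lampis and Lu (2026) evaluate every fixed sentence with $k\ge3$ variables and arity below $k$ in time $O(n^{k-\varepsilon_k})$, for some $\varepsilon_k>0$. Theorem 5 shows that for positive self-join-free sentences of least width $k$, no such saving is available to monotone circuits.

## 8. Conclusions

For relational, equality-free, self-join-free sentences, least width is exactly the exponent of propagating groundings. Rewriting and sharing attain it with clauses alone, and inductive definitions in the output do not lower it. A polynomially smaller grounding must exploit data, rely on stronger inference, or miss some conflicts.

We have not determined the exponent when the input sentence contains equality, functions or definitions, or when data interprets some of its predicates at grounding time. Stronger inference, such as lookahead, is also outside the theorem.
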